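# A Short Proof of the Mean-Square Error Formula for Semirecursive Estimators under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the Kitaeva–Koshkin formula for the principal part of the mean-square error of a smooth function of recursive kernel estimators. Like them, we assume polynomial strong mixing with exponent greater than 6, a local fourth-moment bound, regularity of the functionals, kernel, and bandwidths, and a deterministic bound on the growth of the estimator. Of their four conditions on joint densities we keep one, which concerns pairs of observations and is uniform in the lag. The proof rests on a single truncation. We also correct one constant and the remainder in the published formula.

## 1. INTRODUCTION

Let $Z_i=(X_i,Y_i)\in\mathbb R^m\times\mathbb R$, $i\ge1$, be a strictly stationary sequence with marginal density $f$. Write $\mathrm F_{i,j}$ for the $\sigma$-algebra generated by $Z_i,\dots,Z_j$.

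**Definition 1.** The sequence is *strongly mixing* if, as $\tau\to\infty$,

$$\alpha(\tau)=\sup\bigl\{|\mathbf P(B\cap B')-\mathbf P(B)\mathbf P(B')|:\ \ell\ge1,\ B\in\mathrm F_{1,\ell},\ B'\in\mathrm F_{\ell+\tau,\infty}\bigr\}\to0.$$

Regression functions, conditional variances, and their derivatives can all be expressed through the functionals

$$a_t^{(0j)}(x)=a_t(x)=\int g_t(y)f(x,y)\,dy,\qquad a_t^{(1j)}(x)=\frac{\partial a_t(x)}{\partial x_j},$$

where $g_1,\dots,g_s$ are known and $j=\overline{1,m}$. Fix $x\in\mathbb R^m$. Let $A$ be a vector of such quantities, with coordinates $A_c=a_t^{(rj)}(x)$ labeled by $c=(t,r,j)$; for $r=0$ the index $j$ is ignored. The problem is to estimate $H(A)$ for a given Borel function $H$.

Put $\boldsymbol K(u)=\prod_{\ell=1}^mK(u_\ell)$. Let $\boldsymbol K_c=\boldsymbol K$ if $r=0$, and $\boldsymbol K_c=\partial\boldsymbol K/\partial u_j$ if $r=1$. The statistics

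$$A_{n,c}=\frac1n\sum_{i=1}^n\frac{g_t(Y_i)}{h_i^{m+r}}\,\boldsymbol K_c\Bigl(\frac{x-X_i}{h_i}\Bigr)\tag{1}$$

can be updated one observation at a time, and $H(A_n)$ is called a *semirecursive substitution estimator*. Its mean-square error (MSE) is $\mathbf u^2(H(A_n))=\mathbf E[H(A_n)-H(A)]^2$.

Recursive kernel estimators go back to [1]. For independent observations, the principal part of the MSE of $H(A_n)$ was found in [2]. Under strong mixing, the MSE of the Nadaraya–Watson estimator was studied in [3], moments of ratios in [4], and asymptotic normality of recursive regression estimators in [5]. The general formula for strongly mixing observations is due to Kitaeva and Koshkin [6, Theorem 3]; see also [7].

The proof in [6], the only one known to us, takes the bias and the diagonal covariance terms from [2], and the passage from $A_n$ to $H(A_n)$ from [8]. Its longest part is an estimate of $\mathbf E\|A_n-A\|^4$, which involves joint densities of three and four observations. Both this estimate and the covariance estimate use auxiliary sequences separating short lags from long ones.

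In the present paper we show that the fourth moment is not needed. It suffices to bound $\mathbf E\varphi(\|A_n-A\|)$, where

$$\varphi(z)=\min(z^2,z^4).$$

This allows us to truncate the summands in (1), and to use the fourth moment for their bounded parts and the variance for the rest. Densities of three and four observations disappear, as do the auxiliary sequences. One pointwise inequality replaces the appeal to [8]. The only nonelementary result we quote is Davydov's covariance inequality [9].

The individual devices are known. Splitting a fourfold product at its largest gap is classical [10, 11]. Taking the smaller of a mixing bound and a bivariate density bound is done, for example, in [12], and truncation is used in [4, 5]. The use of a deterministic majorant of $H(A_n)$ comes from [8]. Our contribution is to combine them through $\varphi$, at a truncation level for which the hypotheses of [6] suffice.

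The formula printed in [6] needs two corrections, described after Theorem 1. In particular, its remainder is false even for independent observations (Example 2).

## 2. ASYMPTOTIC PROPERTIES OF THE RECURSIVE ESTIMATORS

Put $T_k=\int u^kK(u)\,du$.

**Definition 2.** A bounded even function $K$ is a *kernel of order* $\nu$ if $\int|u^\nu K(u)|\,du<\infty$, $T_0=1$, $T_1=\dots=T_{\nu-1}=0$, and $T_\nu\ne0$. In particular, $\nu$ is even.

**Definition 3.** We write $(h_n)\in\mathcal H(\beta)$ if $n^{-1}\sum_{i=1}^n(h_i/h_n)^\beta$ has a finite limit $S_\beta$.

Let $Q\subset\{0,1\}$ be the set of orders $r$ occurring in $A$, and let $f_\tau$ be the density of $(Z_1,Z_{1+\tau})$. Put

$$a_{t,p}(u)=\int g_t(y)g_p(y)f(u,y)\,dy,\qquad d_n=\Bigl[\frac1{nh_n^{m+2\max Q}}+h_n^{2\nu}\Bigr]^{-1}.$$

The following conditions refer to all indices occurring in $A$.

**(C1)** $\sum_{\tau\ge1}\tau^2\alpha^\kappa(\tau)<\infty$, where $\kappa=\delta/(2+\delta)$ for some $0<\delta<2$. Thus $\kappa<1/2$.

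**(C2)** $a_{t,p}$ is continuous at $x$, and $\sup_u\int(1+g_t^4(y))f(u,y)\,dy<\infty$.

**(C3)** $K$ is a kernel of order $\nu$. If $1\in Q$, it is absolutely continuous with a bounded integrable derivative.

**(C4)** $a_t^{(rj)}$ is bounded and $\nu$ times continuously differentiable on $\mathbb R^m$, with bounded derivatives of order $\nu$.

**(C5)** $h_n\downarrow0$, $d_n\to\infty$, and $(h_n)\in\mathcal H(\nu)\cap\mathcal H(-m-2r)$ for $r\in Q$.

**(C6)** $\displaystyle\sup_{\tau\ge1}\sup_{u,v}\iint|g_t(y)g_p(z)|f_\tau(u,y,v,z)\,dy\,dz<\infty$.

For $c=(t,r,j)$ and $c'=(p,q,k)$, define $\mathbf b(A_{n,c})=\mathbf EA_{n,c}-A_c$ and

$$\omega_c=\frac{T_\nu}{\nu!}\sum_{\ell=1}^m\frac{\partial^\nu a_t^{(rj)}(x)}{\partial x_\ell^\nu},\qquad V_{cc'}=\begin{cases}S_{-m-2r}\,a_{t,p}(x)\int\boldsymbol K_c(u)\boldsymbol K_{c'}(u)\,du,&r=q,\\0,&r\ne q.\end{cases}$$

**Lemma 1** (bias). *Under* (C2)–(C5), $\ \mathbf b(A_{n,c})=(S_\nu\omega_c+o(1))h_n^\nu$.

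**Lemma 2** (covariance). *Under* (C1)–(C6), $\ nh_n^{m+r+q}\operatorname{cov}(A_{n,c},A_{n,c'})\to V_{cc'}$.

**Lemma 3** (truncated moment of the deviation). *Under* (C1)–(C6), $\ \mathbf E\varphi(\|A_n-A\|)=O(d_n^{\kappa-2})$.

These three lemmas, proved in the Appendix, are all that the main theorem requires. The next one serves only to sharpen a remainder.

**Lemma 4** (improved order). *Suppose that* (C1)–(C6) *hold and that, with $\delta$ as in* (C1),

$$\sup_{\tau\ge1}\sup_{u,v}\iint|g_t(y)g_t(z)|^{2+\delta}f_\tau(u,y,v,z)\,dy\,dz<\infty.\tag{2}$$

*Then* $\mathbf E\varphi(\|A_n-A\|)=O(d_n^{-2})$.

## 3. MSE OF THE SUBSTITUTION ESTIMATOR AND OF ITS SMOOTHED VERSION

We need two conditions on $H$.

**(C7)** $H$ and its partial derivatives of orders 1 and 2 exist near $A$ and are continuous at $A$.

**(C8)** $|H(A_n)|\le C_0d_n^{1/4}$ for all values of the sample and all large $n$.

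Let $H_c$ be the partial derivative of $H$ at $A$ in the coordinate $c$. Below, $C$ denotes constants independent of $n$, of summation indices, and of the sample.

**Theorem 1** (MSE of $H(A_n)$). *Under* (C1)–(C8),

$$\mathbf u^2(H(A_n))=\sum_{c,c'}H_cH_{c'}\Bigl[\frac{V_{cc'}}{nh_n^{m+r+q}}+S_\nu^2\omega_c\omega_{c'}h_n^{2\nu}\Bigr]+o(d_n^{-1}).\tag{3}$$

*Moreover,*

$$\mathbf u^2(H(A_n))=\sum_{c,c'}H_cH_{c'}\bigl[\operatorname{cov}(A_{n,c},A_{n,c'})+\mathbf b(A_{n,c})\mathbf b(A_{n,c'})\bigr]+O(d_n^{\kappa-3/2}).\tag{4}$$

*If* (2) *also holds, the remainder in* (4) *is* $O(d_n^{-3/2})$.

**Proof.** Put $\Delta=A_n-A$, $L=\sum_cH_c\Delta_c$, and $R=H(A_n)-H(A)-L$. By (C7), there is $\gamma\in(0,1]$ such that $|R|\le C\|\Delta\|^2$ whenever $\|\Delta\|\le\gamma$. We claim that, for large $n$,

$$\bigl|[H(A_n)-H(A)]^2-L^2\bigr|\le C\bigl[d_n^{-3/2}+d_n^{1/2}\varphi(\|\Delta\|)\bigr].\tag{5}$$

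If $\|\Delta\|\le\gamma$, the left-hand side is $|R(2L+R)|\le C\|\Delta\|^3$, and $\|\Delta\|^3\le d_n^{-3/2}+d_n^{1/2}\|\Delta\|^4$. If $\|\Delta\|>\gamma$, it is at most $C(d_n^{1/2}+\|\Delta\|^2)$ by (C8), while $\varphi(\|\Delta\|)\ge\gamma^2\|\Delta\|^2\ge\gamma^4$. This proves (5).

The sum in (4) equals $\mathbf EL^2$. Taking expectations in (5) and applying Lemma 3, or Lemma 4 under (2), gives both versions of (4). Since $\kappa<1/2$, Lemmas 1 and 2 turn (4) into (3). $\triangle$

Conditions (C1)–(C8) follow from the hypotheses of [6, Theorem 3] and are numbered in the same way. Condition (C6) is the last of the four bounds in condition (6) there. It is understood uniformly in the lag, as in [6, Lemma 2], from which that theorem is derived. The other three bounds are not needed for (3).

Formula (3) differs from [6, equation (17)] in two places.

1. For $r=q=1$ and $j\ne k$, the integral in $V_{cc'}$ contains the factor $\int KK'=0$. The constant in [6] does not distinguish this case from $j=k$. In all other cases the constants agree.
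2. The remainder is printed in [6] as $O(d_n^{-3/2})$, which Example 2 disproves. That order belongs to expansion (4), before the covariances and biases are replaced by their principal parts, and we recover it there under (2). Condition (2) is the third bound in condition (6) of [6]. It is written there only on the null set $u=v$, but is used in integrals over all $(u,v)$.

If (C8) fails, one can use the piecewise smooth approximation from [8],

$$\widetilde H_n=\frac{H(A_n)}{(1+\mu_n|H(A_n)|^\theta)^\rho}.$$

**Theorem 2** (MSE of $\widetilde H_n$). *Assume* (C1)–(C7). *Let $\theta\ge4$, $\rho\theta\ge1$, and $\mu_n\asymp d_n^{-1}$. Then the conclusions of Theorem* 1 *hold for* $\mathbf E[\widetilde H_n-H(A)]^2$.

**Proof.** We have $|\widetilde H_n|\le\mu_n^{-1/\theta}\le Cd_n^{1/4}$, which replaces (C8). If $\|\Delta\|\le\gamma$, then $|\widetilde H_n-H(A_n)|\le\rho\mu_n|H(A_n)|^{1+\theta}\le C/d_n$. Hence, with $\widetilde H_n$ in place of $H(A_n)$, we get $|R|\le C(\|\Delta\|^2+d_n^{-1})$ and $|R(2L+R)|\le C(\|\Delta\|^3+d_n^{-3/2})$. Thus (5) remains true. $\triangle$

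The corresponding statement [6, Theorem 4] also admits $\theta<4$ when $H(A)\ne0$. We do not claim this case; Example 3 shows that some lower bound on $\theta$ is necessary.

## 4. EXAMPLES

**Example 1** (regression). Let $g_1(y)=y$, $g_2(y)=1$, $Q=\{0\}$, and $a_2(x)>0$. Take $H(a_1,a_2)=a_1/a_2$, with $H=0$ when $a_2=0$. Then $H(A)=\mathbf E(Y\mid X=x)$, and the sum in (3) equals

$$\frac{S_{-m}\bigl(\int K^2\bigr)^m\,\mathbf D(Y\mid X=x)}{a_2(x)\,nh_n^m}+\frac{S_\nu^2\,[\omega_1-H(A)\omega_2]^2}{a_2^2(x)}\,h_n^{2\nu}.$$

Under (C1)–(C6), this is the MSE, up to $o(d_n^{-1})$, of the estimator $\widetilde H_n$ of Theorem 2. The same holds for $H(A_n)$ itself if $Y$ is bounded and $K\ge0$, since (C8) is then satisfied.

**Example 2** (the remainder). Take $m=s=1$, $g_1=1$, $Q=\{0\}$, $H(z)=z$, $K=\frac12\mathbf 1_{[-1,1]}$, and $h_n=n^{-1/5}$. Let the $Z_i$ be independent, with $Y_i$ independent of $X_i$. Let $X_i$ have a smooth compactly supported density equal to $p_0>0$ on $[x-1,x+1]$.

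Here $\nu=2$, $d_n=n^{4/5}/2$, and $|A_n|\le d_n^{1/4}$, so all hypotheses of [6, Theorem 3] hold. The estimator is unbiased, and

$$\mathbf u^2(A_n)=\frac1{n^2}\sum_{i=1}^n\Bigl(\frac{p_0}{2h_i}-p_0^2\Bigr)=\frac{5p_0}{12}\,n^{-4/5}-\frac{p_0^2}{n}+O(n^{-9/5}).$$

The first term is the principal part. The remainder has exact order $n^{-1}$, whereas $d_n^{-3/2}\asymp n^{-6/5}$.

**Example 3** (small $\theta$). In Example 2, take instead $g_1(y)=y$, $H(z)=e^z$, and $\mathbf P(Y_i>y)=y^{-5}$ for $y\ge1$. Let $\rho=1/\theta$ and $\mu_n=1/d_n$. Conditions (C1)–(C7) hold, and $H(A)\ne0$.

The event $\{|X_1-x|\le1,\ Y_1>2n^2\}$ has probability of order $n^{-10}$. On it $A_n>n$, so $\widetilde H_n\ge(d_n/2)^{1/\theta}$ for large $n$. The MSE of $\widetilde H_n$ therefore tends to infinity if $\theta<4/25$.

## *APPENDIX*

Write $\|U\|_\beta$ for the $L^\beta$ norm of a random variable.

**Proposition** [9]. *Let $U$ be $\mathrm F_{1,\ell}$-measurable and $V$ be $\mathrm F_{\ell+\tau,\infty}$-measurable. For $2<\beta\le\infty$,*

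$$|\operatorname{cov}(U,V)|\le12\,\alpha^{1-2/\beta}(\tau)\,\|U\|_\beta\|V\|_\beta.$$

**Preliminary bounds.** Put $\varepsilon=h_n^m$, $\lambda=n\varepsilon$, and $d=d_n$. Take $n$ so large that $h_n\le1$ and $d\ge1$. Then $d\le nh_n^{m+2r}\le\lambda$ for $r\in Q$. For $c=(t,r,j)$, write

$$A_{n,c}=\frac1{\lambda h_n^r}\sum_{i=1}^n\xi_i,\qquad\xi_i=\Bigl(\frac{h_n}{h_i}\Bigr)^{m+r}g_t(Y_i)\boldsymbol K_c\Bigl(\frac{x-X_i}{h_i}\Bigr).$$

Let $\zeta_i$ be the same variables for a label $c'$, possibly equal to $c$. The kernels are bounded and integrable, and $h_n\le h_i$. A change of variables and conditions (C2), (C6) therefore give

$$\mathbf E|\xi_i|^\beta\le C\varepsilon\quad(1\le\beta\le4),\qquad\mathbf E|\xi_i\zeta_\ell|\le C\varepsilon^2\quad(i\ne\ell).\tag{6}$$

Let $U$ and $V$ be functions of $Z_i$ and $Z_\ell$, respectively, with $|U|\le|\xi_i|$, $|V|\le|\zeta_\ell|$, and $|i-\ell|=\tau\ge1$. Their covariance is bounded in absolute value by $C\varepsilon^2$, by (6). It is also bounded by $C(\varepsilon\alpha(\tau))^{1/2}$, by the Proposition with $\beta=4$. The geometric mean of these bounds with weights $1/3$ and $2/3$ is $C\varepsilon\alpha^{1/3}(\tau)$. Since $\alpha$ is nonincreasing, (C1) gives $\tau^3\alpha^\kappa(\tau)\le C$. Hence

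$$|\operatorname{cov}(U,V)|\le C\varepsilon\min(\varepsilon,\tau^{-1/\kappa}).\tag{7}$$

Such bounds are summed by means of

$$\sum_{\tau\ge1}\min(y,\tau^{-1/\kappa})\le\int_0^\infty\min(y,z^{-1/\kappa})\,dz=\frac{y^{1-\kappa}}{1-\kappa},\qquad y>0.\tag{8}$$

**Proof of Lemma 1.** The $i$th summand in (1) has mean $\int\boldsymbol K(u)a_t^{(rj)}(x-h_iu)\,du$. For $r=1$ this follows by integration by parts, since $a_t$ is bounded and $K$ vanishes at infinity.

Expand $a_t^{(rj)}$ to order $\nu$. Among the monomials of degrees $1,\dots,\nu$, only $u_1^\nu,\dots,u_m^\nu$ have nonzero integrals against $\boldsymbol K$. By (C4) and dominated convergence, the mean is $A_c+(\omega_c+o(1))h_i^\nu$ as $i\to\infty$.

Finally, $h_1^\nu\le\sum_{i\le n}h_i^\nu\sim S_\nu nh_n^\nu$, so $\sum_nh_n^\nu$ diverges. Averaging over $i$ thus preserves the $o(1)$ and gives the assertion. $\triangle$

**Proof of Lemma 2.** The quantity in question is $\lambda^{-1}\sum_{i,\ell}\operatorname{cov}(\xi_i,\zeta_\ell)$. By (7) and (8), the terms with $i\ne\ell$ contribute $O(\varepsilon^{1-\kappa})$. By (6), the products $\mathbf E\xi_i\,\mathbf E\zeta_i$ contribute $O(\varepsilon)$. What remains is

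$$\frac1\lambda\sum_{i=1}^n\mathbf E\xi_i\zeta_i=\frac1n\sum_{i=1}^n\Bigl(\frac{h_n}{h_i}\Bigr)^{m+r+q}\int\boldsymbol K_c(u)\boldsymbol K_{c'}(u)\,a_{t,p}(x-h_iu)\,du.$$

By (C2), the integral tends to $a_{t,p}(x)\int\boldsymbol K_c\boldsymbol K_{c'}$ as $i\to\infty$. The weights are at most 1, and for $r=q$ their average tends to $S_{-m-2r}$. For $r\ne q$ the limiting integral is zero, because $KK'$ is odd. $\triangle$

**Proof of Lemma 3.** Fix $c$. Put

$$\xi_i'=\xi_i\mathbf 1\{\xi_i^2\le d\},\qquad\xi_i''=\xi_i-\xi_i',\qquad\eta_i=\xi_i'-\mathbf E\xi_i',$$

and let $W'=\sum_i\eta_i$ and $W''=\sum_i(\xi_i''-\mathbf E\xi_i'')$. Then

$$A_{n,c}-A_c=\frac{W'+W''}{\lambda h_n^r}+\mathbf b(A_{n,c}).$$

Here $(\lambda h_n^r)^2\ge\lambda d$, and $\mathbf b^2(A_{n,c})\le C/d$ by Lemma 1. Since $\varphi(z_1+\dots+z_N)\le N^4\sum_k\varphi(z_k)$, it suffices to treat one coordinate, and

$$\mathbf E\varphi(A_{n,c}-A_c)\le C\Bigl[\frac{\mathbf E(W')^4}{\lambda^2d^2}+\frac{\mathbf E(W'')^2}{\lambda d}+\frac1{d^2}\Bigr].\tag{9}$$

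*The large values.* We have $\mathbf E(\xi_i'')^2\le\mathbf E\xi_i^4/d\le C\varepsilon/d$. By the Cauchy–Schwarz inequality and (7),

$$|\operatorname{cov}(\xi_i'',\xi_{i+\tau}'')|\le C\varepsilon\min(d^{-1},\tau^{-1/\kappa}).$$

Thus (8) gives

$$\mathbf E(W'')^2\le C\lambda d^{\kappa-1}.\tag{10}$$

*The bounded part.* We have $|\eta_i|\le2\sqrt d$ and $|\eta_i|\le|\xi_i|+C\varepsilon$. In particular, the $\eta_i$ also satisfy (6). Moreover, $\sum_{i,\ell}|\mathbf E\eta_i\eta_\ell|\le C\lambda$ by (6)–(8).

Consider indices $i_1\le i_2\le i_3\le i_4$, not all equal, whose largest consecutive gap is $\tau$. For each $\tau$ there are at most $3n(\tau+1)^2$ such quadruples. Split $\eta_{i_1}\eta_{i_2}\eta_{i_3}\eta_{i_4}=UV$ at a largest gap. The product $\mathbf EU\,\mathbf EV$ is either zero or $\mathbf E\eta_{i_1}\eta_{i_2}\,\mathbf E\eta_{i_3}\eta_{i_4}$. Each such product is therefore $O(\varepsilon^2)$, and their absolute values sum to at most $C\lambda^2$. Quadruples of equal indices contribute at most $C\lambda$. Hence

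$$\mathbf E(W')^4\le C\lambda^2+24\sum|\operatorname{cov}(U,V)|,\tag{11}$$

where the sum is over the quadruples just described.

Since $i_1<i_4$, we have $\mathbf E|UV|\le4d\,\mathbf E|\eta_{i_1}\eta_{i_4}|\le Cd\varepsilon^2$. Combine this with the Proposition for $\beta=\infty$, and use $2(1-\kappa)\ge1$:

$$|\operatorname{cov}(U,V)|\le C\min\bigl(d\varepsilon^2,d^2\alpha(\tau)\bigr)\le C(d\varepsilon^2)^{1-\kappa}(d^2\alpha(\tau))^\kappa\le C\varepsilon d^{1+\kappa}\alpha^\kappa(\tau).$$

By (C1) and the inequality $d\le\lambda$,

$$\mathbf E(W')^4\le C(\lambda^2+\lambda d^{1+\kappa})\le C\lambda^2d^\kappa.\tag{12}$$

Substituting (10) and (12) into (9) completes the proof. $\triangle$

**Proof of Lemma 4.** We remove the factor $d^\kappa$ from (10) and (12). As in (6), condition (2) gives $\mathbf E|\xi_i\xi_\ell|^{2+\delta}\le C\varepsilon^2$ for $i\ne\ell$.

It follows that $\mathbf E|\xi_i''\xi_\ell''|\le C\varepsilon^2d^{-1-\delta}$. Also $\mathbf E|\xi_i''|\,\mathbf E|\xi_\ell''|\le C\varepsilon^2d^{-3}$ by (6). Together with (7), these bounds give

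$$|\operatorname{cov}(\xi_i'',\xi_{i+\tau}'')|\le C\varepsilon\min(d^{-1-\delta},\tau^{-1/\kappa}).$$

Since $(1+\delta)(1-\kappa)\ge1$, inequality (8) yields $\mathbf E(W'')^2\le C\lambda/d$.

Next, $z^2\le|z|+|z|^{2+\delta}$ implies $\mathbf E\xi_i^2\xi_\ell^2\le C\varepsilon^2$ for $i\ne\ell$, and hence $\mathbf E\eta_i^2\eta_\ell^2\le C\varepsilon^2$. In (11) we now use $\mathbf E|UV|\le\|\eta_{i_1}\eta_{i_3}\|_2\|\eta_{i_2}\eta_{i_4}\|_2$. If no three indices coincide, this is at most $C\varepsilon^2$, and

$$|\operatorname{cov}(U,V)|\le C\min\bigl(\varepsilon^2,d^2\alpha(\tau)\bigr)\le C\varepsilon d\,\alpha^{1/2}(\tau).$$

For each $\tau$ there are at most $2n$ remaining quadruples, and for them

$$|\operatorname{cov}(U,V)|\le C\min\bigl(\varepsilon^{3/2},d^2\alpha(\tau)\bigr)\le C\varepsilon d^{2/3}\alpha^{1/3}(\tau).$$

Both $\sum\tau^2\alpha^{1/2}(\tau)$ and $\sum\alpha^{1/3}(\tau)$ converge by (C1). Thus $\mathbf E(W')^4\le C(\lambda^2+\lambda d)\le C\lambda^2$, and (9) gives the assertion. $\triangle$
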